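# A High Order Inverse Function Theorem and Its Converse in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** For maps between Hilbert spaces and every integer $k\ge2$, we determine the Taylor polynomials of degree $k$ which force a $C^k$ map to have a set-valued inverse with Hölder exponent $1/k$. They are exactly those which force it to be open near the base point. They are recognized by one inequality on the first two derivatives of the polynomial, with an elementary side condition for scalar equations and for constraints given by a convex cone. In finite dimensions, with a semialgebraic cone, the test is also necessary for the individual map, outside a set of Taylor polynomials whose codimension tends to infinity with $k$.

**Key words** Inverse function theorem, Hölder metric regularity, set-valued map, sufficiency of jets, constraint qualification, stability.

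## 1 Introduction

When the derivative of a map is not onto, one turns to the next terms of its Taylor expansion to learn whether the corresponding equation can be solved in a stable way. Our purpose is to find exactly when these terms guarantee it.

Let $X,Y$ be nonzero real Hilbert spaces. We write $B$ for the closed unit ball and $B_h(x)$ for $x+hB$. A set-valued map $G:X\to Y$ with $0\in G(0)$ is called

- *open at* $(x,y)\in\operatorname{Graph}G$ if $y\in\operatorname{Int}G(B_h(x))$ for all $h>0$;
- *open near the origin* if it is open at all points of its graph close to $(0,0)$;
- *regular of order $k$* if for some $L>0$, all $(x,y)\in\operatorname{Graph}G$ near $(0,0)$ and all $y'$ near $0$,

$$\operatorname{dist}(x,G^{-1}(y'))\le L\|y'-y\|^{1/k}.\tag{1}$$

Our main example is $G=f+K$, where $f$ is smooth, $f(0)=0$ and $K\subset Y$ is a closed convex cone. This covers equations, systems of equations and active inequalities, and semidefinite constraints. Since a subspace can be factored out, we assume throughout that either $K=\{0\}$ or $K$ is not a linear subspace.

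The first order theory is due to Ljusternik [20], Graves [17] and Robinson [21].

**Theorem 1.1** *If $f$ is $C^1$, then $f+K$ is regular of order one if and only if $f'(0)X+K=Y$.*

This statement uses the derivative at a single point, gives an estimate uniform on a neighborhood, and is an equivalence. The high order theorems known to us each give up one of these features.

Frankowska [15] obtained (1) for every order from her high order variations, and applied it to Taylor coefficients and to inequality constraints. Her hypotheses must be checked at all points near the base point. The same holds for the later characterizations of (1) in [16], [13].

Conditions on derivatives at one point have been studied extensively. At second order there are 2-regularity and regular zeros [6], [4], [3], and the index condition [2, Chapter 20]. For higher orders see [24], [8], [9], [22]. These are sufficient conditions, and most of them yield openness at the base point only. Uniform square-root estimates under second order hypotheses appear in [1], [5]. Finally, Lee and Pham [19] showed that open semialgebraic maps are regular of some order. Their result concerns the map itself and allows no remainder term.

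To state our answer, let $K^+=\{\lambda:\langle\lambda,e\rangle\ge0\ \ \forall e\in K\}$. Consider pairs $(A,Q)$, with $A:X\to Y$ linear and $Q:X\times X\to Y$ symmetric bilinear, both bounded, normed by $\|A\|+\|Q\|$. A pair is *critical* if for some unit vector $\lambda\in K^+$ and some $M\ge0$,

$$A^*\lambda=0,\qquad \langle\lambda,Q(v,v)\rangle+M\operatorname{dist}(Av,-K)^2\ge0\quad\forall v\in X.\tag{2}$$

Let $\Sigma$ be the set of critical pairs. For a $C^2$ map $f$ and $x\ne0$ put

$$\delta_k(f,x)=\operatorname{dist}\left(\Big(\frac{f'(x)}{\|x\|^{k-1}},\frac{f''(x)}{\|x\|^{k-2}}\Big),\ \Sigma\right).$$

We use two conditions on $f$.

$(C_k)$ $\quad\liminf_{x\to0,\,x\neq 0}\delta_k(f,x)>0$.

$(O)$ $\quad$ If $K\ne\{0\}$, then $0$ is not an isolated solution of $f(x)\in-K$. If $K=\{0\}$ and $Y=\mathbb R$, then $f$ takes both signs in every neighborhood of $0$. Nothing is required if $K=\{0\}$ and $\dim Y\ge2$.

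A map is *$k$-flat* if it is $C^k$ near $0$ and vanishes at $0$ with its first $k$ derivatives. A *realization* of a polynomial $P$ of degree at most $k$ is a map $P+g$ with $g$ $k$-flat.

**Theorem 1.2 (High Order Inverse Function Theorem)** *Let $k\ge2$ and let $P:X\to Y$ be a continuous polynomial of degree at most $k$ with $P(0)=0$. The following are equivalent:*

*i) for every realization $f$ of $P$, the map $f+K$ is open near the origin;*

*ii) for every realization $f$ of $P$, the map $f+K$ is regular of order $k$;*

*iii) $P$ satisfies $(C_k)$ and $(O)$.*

Thus every condition on the first $k$ derivatives at one point which guarantees openness near that point for $C^k$ maps is a special case of iii), and automatically gives the exponent $1/k$. This exponent cannot be improved when $P$ is homogeneous of degree $k$ and $K=\{0\}$. Whatever $k$ is, only $P'$ and $P''$ enter $(C_k)$.

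Two further results complete the picture. The equivalence of i) and ii) holds with $P+K$ replaced by any set-valued map with closed graph from a Hilbert space to a normed space (Theorem 4.1). In finite dimensions, with $K$ semialgebraic, iii) is necessary even for a single given map, unless its Taylor polynomial lies in a set whose codimension tends to infinity with $k$ (Theorem 6.1).

As in [15], we combine a variational principle with an iteration in the manner of Ljusternik. Using Stegall's principle [23] instead of Ekeland's, we find that a failure of quadratic covering produces a point where the graph can be touched to second order. At such a point a small quadratic perturbation destroys openness. This is why the necessary and the sufficient conditions meet.

The form of $(C_k)$, and the use of perturbations supported in disjoint balls, are borrowed from the theory of sufficient jets of Kuiper, Kuo [18] and Bochnak–Łojasiewicz [11], which deals with topological type and zero sets. Destroying regularity by a simple perturbation is also the idea behind the radius theorem [14].

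Section 2 studies critical pairs and their set-valued counterpart. Sections 3 and 4 treat set-valued maps. Theorem 1.2 is proved in Section 5, and individual maps are considered in Section 6. Section 7 gives explicit tests and a stability theorem.

## 2 Critical pairs and extremal points

The set $\Sigma$ is invariant under $(A,Q)\mapsto(sA,tQ)$ for $s,t>0$. Hence, with $r=\|x\|$,

$$\delta_k(f,x)=\inf_{(A,Q)\in\Sigma}\left(\frac{\|f'(x)-A\|}{r^{k-1}}+\frac{\|f''(x)-Q\|}{r^{k-2}}\right).\tag{3}$$

In particular $(C_k)$ implies $(C_l)$ for $l\ge k$, and for $0<r\le1$,

$$r^{k-1}\delta_k(f,x)\le\operatorname{dist}\big((f'(x),f''(x)),\Sigma\big)\le r^{k-2}\delta_k(f,x).\tag{4}$$

A $k$-flat map satisfies $\|g^{(i)}(x)\|=o(\|x\|^{k-i})$ for $i\le k$. So for $k\ge 2$, adding it does not affect $(C_k)$.

We write $I_\lambda$ for the bilinear map $(u,v)\mapsto\langle u,v\rangle\lambda$. The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite.

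**Proposition 2.1** *Let $X=\mathbb R^n$, $Y=\mathbb R^m$ and $K\cap(-K)=\{0\}$. Then $(A,Q)\in\overline\Sigma$ if and only if there are a unit vector $\lambda\in K^+$ and a subspace $V$ such that*

$$A^*\lambda=0,\quad V\subset\ker A,\quad\dim V\ge n-m+1,\quad\langle\lambda,Q\rangle\ge0\text{ on }V.\tag{5}$$

*Equivalently, $(A,Q)\notin\overline\Sigma$ if and only if the following **index condition** holds: for every nonzero $\lambda\in K^+\cap\ker A^*$, the index of $\langle\lambda,Q\rangle$ on $\ker A$ is at least $\operatorname{codim}\operatorname{Im}A$.*

**Proof** The two formulations agree because $\dim\ker A=n-m+\operatorname{codim}\operatorname{Im}A$. A critical pair satisfies (5) with $V=\ker A$. By compactness of the sphere and of the Grassmannians, so does every pair in $\overline\Sigma$, for a suitable $V$.

Conversely, assume (5) and fix $\eta>0$. The cone $K^+$ has nonempty interior. Choose a unit vector $\lambda'\in\operatorname{Int}K^+$ close to $\lambda$ and set $Q'=Q+\eta I_{\lambda'}$. Then $\langle\lambda',Q'\rangle$ is positive definite on $V$.

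Compose $A$ with the orthogonal projection onto $\lambda'^\perp$. Since $\dim V^\perp\le m-1$, a further small change on $V^\perp$ gives $A'$ with $A'^*\lambda'=0$, $\ker A'=V$ and $\|A'-A\|<\eta$. If $A'v\in-K$, then $\langle\lambda',A'v\rangle=0$ forces $A'v=0$, so $v\in V$. Thus $\langle\lambda',Q'(v,v)\rangle>0$ at every unit vector with $\operatorname{dist}(A'v,-K)=0$. By compactness, $(A',Q')$ satisfies (2) for large $M$. $\square$

**Definition 2.2** *A point $(x,y)\in\operatorname{Graph}G$ is $(\alpha,\beta)$-extremal if there are a unit vector $\lambda\in Y$, a linear operator $D:X\to Y$ with $\|D\|\le\alpha$, and $M\ge0$ such that*

$$\langle\lambda,w+Dv\rangle+M\|w+Dv\|^2+\beta\|v\|^2\ge0\tag{6}$$

*for all sufficiently small $(v,w)$ with $y+w\in G(x+v)$.*

**Proposition 2.3** *Let $(x,y)$ be $(\alpha,\beta)$-extremal with $\beta>0$, and let $g(x+v)=Dv+2\beta\|v\|^2\lambda$ for small $v$. Then there is $h>0$ such that $y-s\lambda\notin(G+g)(B_h(x))$ for all small $s>0$. In particular $G+g$ is not open at $(x,y)$.*

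**Proof** Let $y+u\in(G+g)(x+v)$ with $u,v$ small. Then (6) applies with $w+Dv=u-2\beta\|v\|^2\lambda$ and gives

$$\langle\lambda,u\rangle+2M\|u\|^2\ge\beta\|v\|^2-8M\beta^2\|v\|^4\ge0.$$

This fails for $u=-s\lambda$ with $s>0$ small. $\square$

**Proposition 2.4** *Let $f$ be $C^2$ near $x$ and $G=f+K$.*

*i) If $(x,y)$ is $(\alpha,\beta)$-extremal with $\beta>0$, then some $(A,Q)\in\Sigma$ satisfies $\|A-f'(x)\|\le\alpha$ and $\|Q-f''(x)\|\le3\beta$.*

*ii) If $(A,Q)\in\Sigma$, $\|A-f'(x)\|\le\alpha$ and $\|Q-f''(x)\|<\beta$, then $(x,f(x))$ is $(\alpha,\beta)$-extremal.*

**Proof** In both parts $A$ and $D$ are related by $A=f'(x)+D$. Put $d(v)=\operatorname{dist}(Av,-K)$ and

$$R(v)=f(x+v)-f(x)-f'(x)v=\tfrac12f''(x)(v,v)+o(\|v\|^2).$$

For $e\in K$ and $w=f(x+v)-f(x)+e$ we have $\omega:=w+Dv=Av+e+R(v)$.

i) Since $K+K\subset K$, every such $w$ satisfies $y+w\in G(x+v)$. Apply (6) to $(tv,te)$ and let $t\to0+$. This gives $\langle\lambda,Av+e\rangle\ge0$ for all $v\in X$, $e\in K$. Hence $A^*\lambda=0$ and $\lambda\in K^+$.

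Now let $e$ be the projection of $-Av$ onto $K$, so that $\|e\|\le\|Av\|$ and $\|Av+e\|=d(v)$. On a small sphere $\|v\|=\epsilon$, (6) yields

$$d(v)+2Md(v)^2+\tfrac12\langle\lambda,f''(x)(v,v)\rangle+\tfrac54\beta\|v\|^2\ge0.$$

On this sphere $d(v)\le\frac\beta4\|v\|^2+d(v)^2/(\beta\epsilon^2)$. So $Q=f''(x)+3\beta I_\lambda$ satisfies the inequality in (2) there, with a new constant $M$. By homogeneity it does so everywhere.

ii) Take $\lambda,M$ from (2). Every $w$ with $f(x)+w\in G(x+v)$ has the above form. We have $\langle\lambda,\omega\rangle\ge\langle\lambda,R(v)\rangle$ and $d(v)^2\le2\|\omega\|^2+2\|R(v)\|^2$. Together with (2) this gives

$$\langle\lambda,\omega\rangle+M\|\omega\|^2\ge\big\langle\lambda,R(v)-\tfrac12Q(v,v)\big\rangle-M\|R(v)\|^2.\tag{7}$$

The right-hand side is at least $-\beta\|v\|^2$ for small $v$. $\square$

**Example 1. The first order case**

For any $A$,

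$$\operatorname{dist}((A,0),\Sigma)=\inf\{\|A^*\lambda\|:\lambda\in K^+,\ \|\lambda\|=1\}.$$

Positivity of this number is the dual form of $AX+K=Y$. So for linear $P$, condition $(C_1)$ is the hypothesis of Theorem 1.1.

**Example 2. One equation**

If $Y=\mathbb R$ and $K=\{0\}$, a pair is critical exactly when $A=0$ and $Q$ is semidefinite. Condition $(C_k)$ is then weaker than the Kuiper–Kuo inequality $\|P'(x)\|\ge c\|x\|^{k-1}$, since it tolerates saddle points accumulating at $0$.

## 3 Second order inverse of a set-valued map

We use Stegall's principle [23] in the following form. If $\Psi$ is lower semicontinuous and bounded below on a nonempty closed bounded subset $S$ of a Hilbert space, then there are arbitrarily small vectors $p$ such that $\Psi+\langle p,\cdot\rangle$ attains its minimum on $S$.

**Theorem 3.1 (Covering Principle)** *Let $(x,y)\in\operatorname{Graph}G$ and $h,\gamma>0$. Assume that*

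$$S=\operatorname{Graph}G\cap\big(B_h(x)\times B_{2\gamma h^2}(y)\big)$$

*is closed and contains no $(6\gamma h,2\gamma)$-extremal point of $G$. Then $G(B_h(x))$ contains every $y'$ with $\|y'-y\|<\gamma h^2$.*

**Proof** Suppose that such a $y'$ is not in $G(B_h(x))$. Set $\Psi(z,\zeta)=\|\zeta-y'\|+\gamma\|z-x\|^2$. Choose $a,b$ with $\|a\|\le\gamma h$ and $\|b\|\le1/2$ such that

$$\Psi(z,\zeta)+\langle a,z-x\rangle+\langle b,\zeta-y\rangle$$

attains its minimum on $S$, at a point which we denote by $(z,\zeta)$.

Since $\Psi(x,y)<\gamma h^2$, we may take $a,b$ so small that $\Psi(z,\zeta)<\gamma h^2$. Then $\|z-x\|<h$ and $\|\zeta-y\|<2\gamma h^2$, so $(z,\zeta)$ is a local minimizer on the whole graph. Moreover $\rho=\|\zeta-y'\|>0$.

Let $\mu=(\zeta-y')/\rho$ and let $\pi$ be the orthogonal projection onto $\mu^\perp$. For $\|w\|\le\rho/2$,

$$\|\zeta+w-y'\|=\sqrt{(\rho+\langle\mu,w\rangle)^2+\|\pi w\|^2}\le\rho+\langle\mu,w\rangle+\|\pi w\|^2/\rho.$$

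Put $\nu=\mu+b$ and $a'=a+2\gamma(z-x)$. For small $(v,w)$ with $\zeta+w\in G(z+v)$, minimality gives

$$\langle\nu,w\rangle+\langle a',v\rangle+\|\pi w\|^2/\rho+\gamma\|v\|^2\ge0.$$

Define $Dv=\langle a',v\rangle\mu/\langle\nu,\mu\rangle$. As $\langle\nu,\mu\rangle\ge1/2$ and $\|a'\|\le3\gamma h$, we have $\|D\|\le6\gamma h$. Since $\pi w=\pi(w+Dv)$,

$$\langle\nu,w+Dv\rangle+\|w+Dv\|^2/\rho+\gamma\|v\|^2\ge0.$$

Dividing by $\|\nu\|\ge1/2$ shows that $(z,\zeta)$ is $(6\gamma h,2\gamma)$-extremal, a contradiction. $\square$

**Remark** The number $\rho$ is not controlled. This is harmless because Definition 2.2 puts no bound on $M$.

## 4 High order inverse of a set-valued map

In this section $k\ge2$ is an integer, $0\in G(0)$, and the graph of $G$ is closed near $(0,0)$.

**Theorem 4.1 (Inverse Mapping Theorem)** *Let $X$ be a Hilbert space and $Y$ any normed space. The following are equivalent:*

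*i) $G+g$ is open near the origin for every $k$-flat $g$;*

*ii) $G+g$ is regular of order $k$ for every $k$-flat $g$.*

We first take $Y$ to be a Hilbert space and consider the hypothesis

$(H)$ $\quad$ For some $c>0$, no $(x,y)\in\operatorname{Graph}G$ with $0<\|x\|\le c$ and $\|y\|\le c$ is $(c\|x\|^{k-1},c\|x\|^{k-2})$-extremal.

**Lemma 4.2** *Statement i) implies $(H)$.*

**Proof** If $(H)$ fails, there are $c_j\to0+$ and $(c_jr_j^{k-1},c_jr_j^{k-2})$-extremal points $(x_j,y_j)\to(0,0)$, where $r_j=\|x_j\|>0$. Let $\lambda_j,D_j$ be their data. We may assume $r_{j+1}<r_j/4$.

Take a $C^\infty$ function $\chi$ equal to $1$ near $0$ and to $0$ on $[1/4,\infty)$, and set

$$g(x)=\sum_j\chi\Big(\frac{\|x-x_j\|^2}{r_j^2}\Big)\Big(D_j(x-x_j)+2c_jr_j^{k-2}\|x-x_j\|^2\lambda_j\Big).$$

The terms are supported in the disjoint balls $B_{r_j/2}(x_j)$. For $i\le k$, the $i$-th derivative of the $j$-th term is bounded by $Cc_jr_j^{k-i}$. So $g$ is smooth away from $0$ and $\|g^{(i)}(x)\|=o(\|x\|^{k-i})$ for $i\le k$. Hence $g$ is $k$-flat. By Proposition 2.3, $G+g$ is open at none of the points $(x_j,y_j)$. $\square$

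**Lemma 4.3** *Assume $(H)$. There is $\kappa>0$ such that for all $(x,y)\in\operatorname{Graph}G$ near $(0,0)$,*

$$y+\kappa h^kB\subset G(B_h(x))\qquad\text{whenever }0<h\le\|x\|/2.\tag{8}$$

*If in addition $G$ is open at $(0,y)$ for all $y\in G(0)$ near $0$, then $G$ is regular of order $k$.*

**Proof** Let $r=\|x\|>0$, $h\le r/2$ and $\gamma=\frac c6(r/2)^{k-2}$. Every $z\in B_h(x)$ has $\|z\|\ge r/2$, so $6\gamma h\le c\|z\|^{k-1}$ and $2\gamma\le c\|z\|^{k-2}$. Thus Theorem 3.1 applies. Since $\gamma h^2\ge ch^k/6$, we obtain (8) with $\kappa=c/7$.

For the second statement take $(x,y)\in\operatorname{Graph}G$ near $(0,0)$ and $y'\ne y$ near $0$. Define $h$ by $\kappa h^k=\|y'-y\|$. We show that $\operatorname{dist}(x,G^{-1}(y'))\le7h$. If $h\le\|x\|/2$, this follows from (8). So assume $\|x\|<2h$. It suffices to prove $y'\in G(B_{5h}(0))$.

Put $y_t=y+t(y'-y)$ and consider the closed set $T=\{t\in[0,1]:y_t\in G(0)\}$. If $1\in T$, we are done. If $T$ is empty, put $t_0=0$ and $x_0=x$. Otherwise, openness at $(0,y_{\max T})$ provides $t_0\in(\max T,1)$ and $x_0\in B_h(0)$ with $y_{t_0}\in G(x_0)$. In both cases

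$$T\cap[t_0,1]=\emptyset.\tag{9}$$

Suppose we have $t_j\in[t_0,1)$ and $x_j\in B_{3h}(0)$ with $y_{t_j}\in G(x_j)$. By (9), $h_j=\|x_j\|/2$ is positive.

If $(1-t_j)h^k\le h_j^k$, then (8) gives $y'\in G(B_{h_j}(x_j))\subset G(B_{5h}(0))$, and we stop.

Otherwise $h_j<h$ and $t_{j+1}:=t_j+(h_j/h)^k<1$. By (8) there is $x_{j+1}\in B_{h_j}(x_j)$ with $y_{t_{j+1}}\in G(x_{j+1})$. It satisfies $\|x_{j+1}\|\le3h_j\le3h$, so we can continue.

If the process never stops, then $\sum h_j^k<\infty$ and $x_j\to0$. Since the graph is closed, $\lim t_j\in T$. This contradicts (9). $\square$

**Proof (of Theorem 4.1)** Clearly ii) implies i). If $G$ satisfies i), so does each $G+g$ with $g$ $k$-flat. When $Y$ is a Hilbert space, the two lemmas applied to $G+g$ give ii).

For a normed space $Y$ we use the real-valued slices

$$G_{y,e}(z)=\{t\in\mathbb R:y+te\in G(z)\},\qquad\|e\|=1.$$

Call $(x,y)$ $(\alpha,\beta)$-extremal for $G$ if $(x,0)$ is so for some $G_{y,e}$. Theorem 3.1 holds with this definition, as one sees by applying it to each slice. If a scalar function $g$ makes $G_{y,e}+g$ fail to be open at $(x,0)$ as in Proposition 2.3, then $G+ge$ is not open at $(x,y)$. The lemmas use extremality only through these two facts, so their proofs carry over. $\square$

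## 5 High order inverse of a smooth map

We return to Hilbert spaces and to $G=f+K$. Since $K+K\subset K$,

$$G\text{ open at }(x,f(x))\ \Longrightarrow\ G\text{ open at }(x,y)\text{ for all }y\in G(x).\tag{10}$$

It remains to understand openness at the origin itself.

**Lemma 5.1** *a) If $f(0)=0$ and $f+K$ is open at $(0,0)$, then $f$ satisfies $(O)$.*

*b) Let $P$ be as in Theorem 1.2 and satisfy $(C_k)$. If one realization $f_0$ of $P$ satisfies $(O)$, then $f+K$ is regular of order $k$ for every realization $f$.*

**Proof** a) Only the case $K\ne\{0\}$ needs an argument. Choose $e\in K$ with $-e\notin K$. Every neighborhood of $0$ contains a point $x$ with $-se\in f(x)+K$ for some $s>0$. Then $f(x)\in-K$ and $x\ne0$.

b) Let $G=f+K$. For some $c>0$ we have $\delta_k(f,x)>4c$ at all small $x\ne0$. By (3) and Proposition 2.4 i), $G$ satisfies $(H)$. So (8) gives $\rho>0$ such that, for $(x,y)\in\operatorname{Graph}G$ near $(0,0)$ with $x\ne0$,

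$$y+\rho\|x\|^kB\subset G(B_{2\|x\|}(0)).\tag{11}$$

By Lemma 4.3 and (10), it is enough to show that $G$ is open at $(0,0)$. Write $g=f-f_0$, so that $g(x)=o(\|x\|^k)$.

*Case $K\ne\{0\}$.* There are $x_j\to0$, $x_j\ne0$, with $-f_0(x_j)\in K$. Then $g(x_j)\in G(x_j)$. For large $j$, (11) shows that $0\in\operatorname{Int}G(B_{2\|x_j\|}(0))$.

*Case $K=\{0\}$, $Y=\mathbb R$.* If $x$ is small and $f_0(x)>0$, then $f(x)+\rho\|x\|^k$ is positive. By (11) it is a value of $f$ on $B_{2\|x\|}(0)$. Negative values are obtained in the same way, and the intermediate value theorem applies.

*Case $K=\{0\}$, $\dim Y\ge2$.* If $\|f(x)\|<\rho\|x\|^k$ for arbitrarily small $x$, then (11) gives the result. Otherwise, for small $h$ we have $\|f(x)\|\ge\rho\|x\|^k$ on $B_h(0)$. Consider the connected set

$$W=\{y:0<\|y\|<\rho(h/2)^k\}$$

and its nonempty subset $E=W\cap f(B_h(0))$.

If $x\in B_h(0)$ and $f(x)\in W$, then $0<\|x\|<h/2$. By (11), $f(B_h(0))$ contains the ball of radius $\rho\|x\|^k$ about $f(x)$. Hence $E$ is open. If such values $f(x_j)$ converge to $y\in W$, then the norms $\|x_j\|$ stay away from zero, because $y\ne0$. So do the radii, and therefore $y\in E$. Thus $E$ is also closed in $W$, so $E=W$ and $f(B_h(0))$ is a neighborhood of $0$. $\square$

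**Proof (of Theorem 1.2)** Lemma 5.1 b) shows that iii) implies ii), and ii) clearly implies i).

Assume i). By Lemma 5.1 a), $P$ satisfies $(O)$. By Lemma 4.2, $P+K$ satisfies $(H)$ with some $c>0$. If $\delta_k(P,x)<c$, then (3) and Proposition 2.4 ii) show that $(x,P(x))$ is $(c\|x\|^{k-1},c\|x\|^{k-2})$-extremal. This is excluded for small $x\ne0$, so $(C_k)$ holds. $\square$

## 6 Necessity for an individual map

A particular map may be regular although its Taylor polynomial violates $(C_k)$; see Example 3. We show that this is exceptional.

Let $X=\mathbb R^n$, $Y=\mathbb R^m$, and let $K$ be semialgebraic. Denote by $\mathcal P_k$ the space of polynomial maps of degree at most $k$ vanishing at $0$.

**Theorem 6.1 (Converse Theorem)** *There are semialgebraic sets $N_k\subset\mathcal P_k$, $k\ge2$, with $\operatorname{codim}N_k\to\infty$ and the following property. If $f$ is a realization of $P\in\mathcal P_k\setminus N_k$, then these statements are equivalent:*

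*i) $f+K$ is open near the origin;*

*ii) $f+K$ is regular of order $k$;*

*iii) $P$ satisfies $(C_k)$ and $(O)$.*

**Corollary 6.2** *For each $d$ there is $k$ such that, for all $F$ in a residual subset of $C^\infty(\mathbb R^d\times\mathbb R^n,\mathbb R^m)$, these equivalences hold for every map $v\mapsto F(p,x+v)-F(p,x)$.*

**Proof** Choose $k$ with $\operatorname{codim}N_k>n+d$. Write $N_k$ as a finite union of manifolds. By Thom's jet transversality theorem, the Taylor polynomials of a generic family avoid them. $\square$

**Remark** For $K=\{0\}$, the Thom–Varchenko theorem [25] says that, outside a set of infinite codimension, a finite jet determines the topological type of a germ, and hence its openness. It gives neither the test iii) nor the estimate ii).

We use four facts from [10]. Sets defined by first order formulas from semialgebraic data are semialgebraic. A semialgebraic function of one variable has one-sided limits, possibly infinite, and approaches a finite limit at a power rate. A semialgebraic function on a ball is continuous on a smaller ball. A semialgebraic set whose fibers have dimension at most $q$ over a base of dimension $p$ has dimension at most $p+q$.

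**Proof (of Theorem 6.1)**

*Step 1. A certificate of non-openness.* For continuous $f$ put $\Psi_y(z)=\operatorname{dist}(y,f(z)+K)$. Let $b_f(r)$ be the supremum of those $t\in(0,1]$ for which there are $y\in Y$ and a ball $B_h(x)\subset B_r(0)$, $h>0$, such that

$$\Psi_y\ge t\ \text{ on }B_h(x),\qquad\Psi_y\ge\Psi_y(x)+t\ \text{ on }\partial B_h(x).$$

Set $b_f(r)=0$ if there is no such $t$. Clearly

$$|b_f(r)-b_{\tilde f}(r)|\le2\sup_{B_r(0)}\|f-\tilde f\|.\tag{12}$$

If $b_f(r)>0$, then some $\Psi_y$ has a positive local minimum at a point $z\in B_r(0)$. If $\zeta$ is the point of $f(z)+K$ nearest to $y$, then $f+K$ is not open at $(z,\zeta)$. By (10), it is not open at $(z,f(z))$ either.

Define the semialgebraic set

$$N_k=\{P\in\mathcal P_k:\ (C_k)\text{ fails and }b_P(r)=o(r^k)\}.$$

Let $P\notin N_k$. If $(C_k)$ holds, the three statements are equivalent by Lemma 5.1. Otherwise $b_P(r)\ge cr^k$ for some $c>0$ and all small $r$. By (12), no realization of $P$ satisfies i). Then ii) fails too, and iii) fails by Theorem 1.2.

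It remains to estimate the codimension. For $l\ge k$, truncation $\tau:\mathcal P_l\to\mathcal P_k$ maps $N_l$ into $N_k$, by (12) and the remarks opening Section 2. So $\operatorname{codim}N_k$ is nondecreasing. Given $k$, we shall find $l$ such that $N_l$ has empty interior in every fiber of $\tau$. This gives $\operatorname{codim}N_l\ge\operatorname{codim}N_k+1$ and ends the proof.

*Step 2. Two estimates.* Let $\Sigma_M$ be the closed set of pairs satisfying (2) with a given $M$. By Dini's theorem, $\operatorname{dist}(\cdot,\Sigma_M)\to0$ uniformly on the unit ball of $\overline\Sigma$ as $M\to\infty$. By semialgebraicity the convergence has a power rate. Also $R\Sigma_M\subset\Sigma_M$ for $R\ge1$. So there is an integer $a\ge1$, depending only on $n,m,K$, such that for large $M$,

$$\operatorname{dist}(p,\Sigma_M)\le\max(1,\|p\|)\,M^{-1/a}\qquad\forall p\in\Sigma.\tag{13}$$

Let $\mathcal H$ be the space of polynomial maps having only terms of degrees $k+1$, $k+2$, $k+3$. If $0<\|x\|=r\le1$, then for every pair $(A,Q)$ there is $H\in\mathcal H$ with

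$$H'(x)=A,\quad H''(x)=Q,\quad\|H\|\le Cr^{-k-3}(\|A\|+\|Q\|).\tag{14}$$

For $r=1$, take $H(z)=\langle x,z\rangle^{k+1}q(z)$ with a suitable $q$ of degree at most two. The general case follows by scaling.

*Step 3. The fibers.* Put $l=(k+4)(2a+6)$. Suppose that $N_l$ has an interior point $F$ in some fiber of $\tau$. Then $F+H\in N_l$ for all small $H\in\mathcal H$. Hence the semialgebraic function

$$\sigma(H)=\inf\big(\{1\}\cup\{r>0:b_{F+H}(2r)\ge r^l\}\big)$$

is positive on a ball about $0$. It is continuous on a smaller ball. Moving $F$ accordingly, we may assume that $\sigma\ge\sigma_0>0$ near $H=0$.

Let $r$ be small, $\theta=r^{k+4}$ and $M=\theta^{-a}$. Below, the constants $C$ do not depend on $r$. Since $F$ violates $(C_l)$, the semialgebraic function $\min_{\|x\|=r}\delta_l(F,x)$ tends to $0$. So by (4) there is $x$ with $\|x\|=r$ whose pair $(F'(x),F''(x))$ is within $r^{l-2}\le\theta$ of $\Sigma$. By (13), this pair is within $C\theta$ of some $(A,Q)\in\Sigma_M$, with multiplier $\lambda$.

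By (14) there is $H\in\mathcal H$ with $\|H\|\le Cr$ such that $f=F+H$ satisfies

$$f'(x)=A,\qquad f''(x)=Q+2\theta I_\lambda.$$

Put $h=\theta^2/M$ and apply (7) with $D=0$. For $\|v\|\le h$ and every $w\in f(x+v)-f(x)+K$,

$$\langle\lambda,w\rangle+M\|w\|^2\ge\theta\|v\|^2-C\|v\|^3-CM\|v\|^4\ge\tfrac12\theta\|v\|^2.$$

For $y=f(x)-\lambda/(2M)$ this gives

$$\Psi_y(x+v)^2\ge\frac1{4M^2}+\frac{\theta\|v\|^2}{2M},\qquad\Psi_y(x)=\frac1{2M}.$$

Since $\sqrt{1+s}\ge1+s/3$ for $0\le s\le3$, we obtain

$$b_f(2r)\ge\tfrac13\theta h^2=\tfrac13\theta^{2a+5}\ge r^l.$$

Thus $\sigma(H)\le r$ while $\|H\|\le Cr$. For small $r$ this contradicts $\sigma\ge\sigma_0$. $\square$

## 7 Applications

### 7.1 Homogeneous and analytic maps

Let $X=\mathbb R^n$, $Y=\mathbb R^m$ and $K\cap(-K)=\{0\}$. We say that $f$ satisfies the index condition at $x$ if the pair $(f'(x),f''(x))$ does.

**Theorem 7.1 (A high order condition)** *a) A homogeneous polynomial of degree $k\ge2$ satisfies $(C_k)$ if and only if it satisfies the index condition at every $x\ne0$.*

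*b) Let $K$ be semialgebraic and let $f$ be analytic with $f(0)=0$. Its Taylor polynomial of degree $k$ satisfies $(C_k)$ for some $k\ge2$ if and only if $f$ satisfies the index condition at every small $x\ne0$.*

**Proof** a) With $u=x/\|x\|$ we have $\delta_k(P,x)=\operatorname{dist}((P'(u),P''(u)),\Sigma)$. Use Proposition 2.1 and compactness of the sphere.

b) Condition $(C_k)$ holds for $f$ exactly when it holds for its Taylor polynomial. Necessity then follows from (4) and Proposition 2.1.

Conversely, $\operatorname{dist}((f'(x),f''(x)),\Sigma)$ is a continuous subanalytic function which vanishes at most at $0$ on a small closed ball. By the Łojasiewicz inequality [7], it is at least $c\|x\|^N$ for some $c>0$ and some integer $N\ge0$. By (4), $(C_{N+2})$ holds. $\square$

**Example 3. A polynomial with lines of singular points**

For $k\ge3$ define $P:\mathbb C\times\mathbb R\to\mathbb C$ by

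$$P(z,t)=z^k+t^{k-2}z^2+t^k,$$

and take $K=\{0\}$. The derivative is onto wherever $\partial_zP\ne0$. At the other nonzero points, $t\ne0$ and either $z=0$ or $z^{k-2}=-2t^{k-2}/k$. In both cases $|z|<|t|$, and Euler's identity gives

$$t\,\partial_tP=kP=t^{k-2}\big((k-2)z^2+kt^2\big)\ne0.$$

So the derivative has corank one, and its kernel is the $z$-plane. Moreover $\partial_z^2P$ equals $2t^{k-2}$ or $(4-2k)t^{k-2}$, so each form $\operatorname{Re}(\bar\lambda\,\partial_z^2P\,v^2)$ with $\lambda\ne0$ has index one. Hence every $C^k$ map with Taylor polynomial $P$ is regular of order $k$.

In contrast, $z^k+t^k$ violates the index condition at $(0,1)$. It is itself regular of order $k$, and its derivative is onto at all its nonzero zeros. Nevertheless, some $k$-flat perturbation of it is not open near the origin.

### 7.2 Second order inverse of a vector-valued function

Let $X=\mathbb R^n$, $Y=\mathbb R^m$ with $m\ge2$, $K=\{0\}$, and $P(x)=Ax+\frac12Q(x,x)$. Let $\pi$ be the orthogonal projection onto $Z=(\operatorname{Im}A)^\perp$. For $u\in\mathbb R^n$ define

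$$T_u:\ker A\to Z,\qquad T_uv=\pi Q(u,v).$$

**Theorem 7.2 (Second order invertibility criterion)** *Every $C^2$ map with Taylor polynomial $P$ is regular of order two if and only if the following holds. For every $u\ne0$ in $\mathbb R^n$ and every nonzero $\lambda\in Z$ orthogonal to $\operatorname{Im}T_u$, the index of $\langle\lambda,Q\rangle$ on $\ker T_u$ is at least the codimension of $\operatorname{Im}T_u$ in $Z$.*

Directions of 2-regularity in the sense of [6], where $T_u$ is onto, pass this test trivially. The theorem says exactly what is needed in the remaining directions.

**Proof** Since $\dim\ker A-\dim Z=n-m$, the condition fails exactly when there are unit vectors $u\in\mathbb R^n$, $\lambda\in Z$ and a subspace $V$ with

$$T_u^*\lambda=0,\quad V\subset\ker T_u,\quad\dim V\ge n-m+1,\quad\langle\lambda,Q\rangle\ge0\text{ on }V.\tag{15}$$

By Theorem 1.2, we must show that this is equivalent to the failure of $(C_2)$. With $E_u=Q(u,\cdot)$ and $\|u\|=1$,

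$$\delta_2(P,\epsilon u)=\operatorname{dist}\big((A/\epsilon+E_u,Q),\Sigma\big).$$

If $(C_2)$ fails, there are a unit vector $u$, numbers $\epsilon_j\to0+$ and critical pairs $(A_j,Q_j)$ with $A_j=A/\epsilon_j+E_u+o(1)$ and $Q_j\to Q$. Passing to a subsequence, let their data $\lambda_j,V_j$ from (5) converge to $\lambda,V$. Since $\epsilon_jA_j\to A$, we get $\lambda\in Z$ and $V\subset\ker A$. Since $A_j\to E_u$ on $\ker A$, we get $T_u^*\lambda=0$. Since $\pi A_j\to\pi E_u$, we get $V\subset\ker T_u$. Thus (15) holds.

Conversely, assume (15). Let $A^\dagger$ be the Moore–Penrose inverse of $A$, and set

$$V_\epsilon=(\mathrm{Id}-\epsilon A^\dagger E_u)V,\qquad\lambda_\epsilon=\lambda-\epsilon(A^\dagger)^*E_u^*\lambda,\qquad S_\epsilon=A/\epsilon+E_u.$$

By (15), the restriction of $S_\epsilon$ to $V_\epsilon$ is $O(\epsilon)$, and so is $S_\epsilon^*\lambda_\epsilon$. Compose $S_\epsilon$ with the orthogonal projections onto $V_\epsilon^\perp$ and $\lambda_\epsilon^\perp$. This gives $A_\epsilon=S_\epsilon+O(\epsilon)$, which vanishes on $V_\epsilon$ and satisfies $A_\epsilon^*\lambda_\epsilon=0$.

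Also $\langle\lambda_\epsilon,Q(v,v)\rangle\ge-C\epsilon\|v\|^2$ on $V_\epsilon$. By Proposition 2.1, $(A_\epsilon,Q+2C\epsilon I_{\lambda_\epsilon})\in\overline\Sigma$ for small $\epsilon$. Hence $\delta_2(P,\epsilon u)\to0$. $\square$

### 7.3 Stability

Let $X,Y$ be Hilbert spaces again, and let $f$ be $C^2$ near $0$ with $f(0)=0$. A *deformation* of $f$ is a $C^2$ map $F(p,x)$ defined near $(0,0)$, with $p$ in a Banach space and $F(0,\cdot)=f$. Put

$$D_p=\{x:F(p,x)\in-K\}.$$

A sufficient condition for square-root stability of $D_p$ under inequality constraints is given in [15, Theorem 6.4]. For equations, the sufficiency of index conditions goes back to [2], [1]. For the first order theory see [12]. The next condition is necessary as well, and allows any of our cones.

**Theorem 7.3 (Second order constraint qualification)** *The following are equivalent:*

*i) $(f'(0),f''(0))\notin\overline\Sigma$;*

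*ii) for every deformation there are $L,\epsilon>0$ such that*

$$\operatorname{dist}(x,D_{p'})\le L\sqrt{\|p-p'\|}\qquad\forall p,p'\in\epsilon B,\ \ x\in D_p\cap\epsilon B;$$

*iii) for every deformation there is $\epsilon>0$ such that $\operatorname{dist}(x,D_{p'})\to0$ as $p'\to p$, whenever $p\in\epsilon B$ and $x\in D_p\cap\epsilon B$.*

**Proof** Assume i). For some $c>0$, the pair of first and second $x$-derivatives of $F$ stays at distance greater than $4c$ from $\Sigma$ near $(0,0)$. By Proposition 2.4 i), for small $p'$ the map $F(p',\cdot)+K$ has no $(c,c)$-extremal point over a fixed neighborhood of $x=0$.

If $x\in D_p$, then $y=F(p',x)-F(p,x)$ belongs to $F(p',x)+K$, and $\|y\|\le C\|p-p'\|$. If $y=0$, then $x\in D_{p'}$. Otherwise Theorem 3.1, with $\gamma=c/2$ and $h=\sqrt{2\|y\|/\gamma}$, provides a point of $D_{p'}$ in $B_h(x)$. This proves ii), which clearly implies iii).

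Suppose that i) fails, and consider the deformation

$$F(p,x)=f(x)+p_0+p_1x+\|x\|^2p_2,\qquad p\in Y\times\mathcal L(X,Y)\times Y.$$

By Proposition 2.4 ii), the origin is $(\eta,\eta)$-extremal for $f+K$ for every $\eta>0$. With the corresponding $\lambda,D$, take $p=(0,D,2\eta\lambda)$ and $p'=(s\lambda,D,2\eta\lambda)$. Then $0\in D_p$. By Proposition 2.3, $D_{p'}$ misses a fixed ball about $0$ for all small $s>0$. As $\eta$ is arbitrary, iii) fails. $\square$

**Remark** For finitely many equations and inequalities in $\mathbb R^n$, statement i) is the index condition of Proposition 2.1. The Mangasarian–Fromovitz condition is the case where there is no multiplier $\lambda$ to test. The theorem also shows that no higher order occurs in this problem: a system whose solutions are stable under all deformations is already stable with exponent $1/2$.
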